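# Partial Realization of Typical String Probabilities by Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many states a stationary hidden Markov model (HMM) needs in order to reproduce a typical table of probabilities of length $N$ strings over $d$ letters. Counting parameters suggests $d^{N/2}$ states, and this is correct if the parameters may be negative. We show that an HMM needs $d^{(1-o(1))N}$ states, which matches the exponent of the Markov chain that stores the last $N-1$ letters. The main theorem determines the whole transition between these two orders: for $1/2\le\mu\le1$, HMMs of order $d^{\mu N}$ realize a fraction $(2-1/\mu+o(1))^D$ of the $D$-dimensional polytope of tables, and an explicit algorithm attains this fraction. We also show that a random feedback shift register with noise level $s$ has minimal order $d^{N/(1+s)}$, up to a factor polynomial in $N$, and we find its limiting approximation error at every smaller exponent.

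## I. Introduction

### A. Background

Let $\{y_t\}$ be a stationary process on the alphabet $[d]$. Its *table* is the list of probabilities of the $d^N$ strings of length $N$. The partial realization problem asks for an HMM of least order with a given table. Huang, Ge, Kakade and Dahleh [1] study this problem under the promise that the table comes from an HMM of order $k$ in general position. They show that a window $N=O(\log_dk)$ suffices. They also show that a minimal HMM is then about as easy to compute as a minimal quasi-HMM, whose parameters may be negative.

We drop the promise and let the table itself be typical. Every table is realized by a Markov chain that stores the last $N-1$ letters, which is an HMM of order $d^{N-1}$. However, a table has $\Theta(d^N)$ free entries and an HMM has about $k^2$ parameters, so hidden states might reduce the order to its square root. This raises three questions.

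1. **(Typical order)** What fraction of all tables can be realized with $k$ states?
2. **(Cost of positivity)** Do quasi-HMMs and HMMs still need comparable orders?
3. **(Stability)** Does the answer change if the table only has to be approximated?

### B. Organization

In the first part (Section III), we observe that every table is matched by a quasi-HMM of order $O(d^{N/2})$. This elementary fact serves as a baseline. The realization theory of both model classes is surveyed in [2], [3]. Factorization methods for partial and approximate realization are developed in [4], [5].

In the second part (Section IV), we study HMMs. The usual lower bounds on their order are the rank or nonnegative rank of a past–future matrix, and the rank of the tensor used in [1]. Glasser et al. [6] separate several such ranks for time-varying models. For a table of length $N$, all these ranks are $O(d^{N/2})$. The excess entropy [8] gives larger bounds for nearly deterministic tables, and Remark 2 compares it with our bound. The lower bound of Sharan et al. [7] concerns the number of samples and does not restrict the order. We know of no earlier determination of the typical order, or of the volume of realizable tables.

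Theorem 3 determines both, on the exponential scale. Its proof rests on a structure theorem that holds for every HMM (Theorem 4). Theorems 5 and 6 apply the same result to shift registers and to approximation.

Several tools are borrowed. Algorithm 1 is a Markov version of the concatenated-block processes of ergodic theory [9]. The sampling argument is in the spirit of Wyner's soft covering [10], and it is followed by Maurey's empirical method [11]. The volume estimate uses the classical results stated in Appendix B.

## II. Partial realization problem formulation

### A. Preliminaries on HMMs

An HMM of order $k$ consists of column stochastic matrices $Q\in\mathbb R_+^{k\times k}$ and $O\in\mathbb R_+^{d\times k}$, and a distribution $\pi$ with $Q\pi=\pi$. The states $x_t$ form a stationary Markov chain, and
$$\mathbb P(y_t=j,\ x_{t+1}=x'\mid x_t=x)=q(x,j,x'):=O_{j,x}Q_{x',x}.$$
We call $e_t=(x_t,y_t,x_{t+1})$ the *step* at time $t$. Given $x_r$, the steps before time $r$ are independent of the steps from time $r$ on. Our lower bounds do not use the product form of $q$, so they also hold for HMMs that emit letters on transitions. States of probability zero are allowed.

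Throughout, $d\ge2$ is fixed and implied constants may depend on $d$. We write $\|\cdot\|$ for the $\ell_1$ norm and $f(A)=\sum_{w\in A}f(w)$. Inequalities between vectors are entrywise.

### B. Problem formulations

**Definition 1 (Table).** A table is a probability distribution $P$ on $[d]^N$ whose marginals on the first and the last $N-1$ letters agree. For a shorter string $w$, $P(w)$ denotes its marginal probability.

The tables form a polytope $\mathcal S_N$ of dimension
$$D=d^N-d^{N-1}.$$
We denote the uniform table by $U$. Every table extends to a stationary Markov chain with memory $N-1$.

**Definition 2 (Partial HMM realization).** Let $\mathcal R_N(k)\subseteq\mathcal S_N$ be the set of tables of HMMs of order at most $k$. Define
$$\kappa(P)=\min\{k:P\in\mathcal R_N(k)\},\qquad v_N(k)=\frac{\operatorname{vol}\mathcal R_N(k)}{\operatorname{vol}\mathcal S_N}.$$

**Definition 3 (Partial quasi-HMM realization).** A partial quasi-HMM realization of $P$ of order $k$ consists of $u,v\in\mathbb R^k$ and $A^{(1)},\dots,A^{(d)}\in\mathbb R^{k\times k}$ such that, for all $w\in[d]^N$,
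$$P(w)=u^\top A^{(w_1)}\cdots A^{(w_N)}v,\qquad u^\top\sum_jA^{(j)}=u^\top,\qquad\sum_jA^{(j)}v=v .$$

These are the conditions of [1] restricted to the given table. The values assigned to longer strings may be negative.

## III. Partial quasi-HMM realization

**Theorem 1 (Order for quasi-HMM).** Every $P\in\mathcal S_N$ has a partial quasi-HMM realization of order $2d^{\lfloor N/2\rfloor}+1$. Outside a set of measure zero, order $\Omega(d^{N/2})$ is necessary.

**Remark 1.** A time-varying HMM also needs only $d^{\lceil N/2\rceil}$ states. It stores the first half of the string, and then draws and stores the second half. The larger orders found below therefore come from requiring positivity and stationarity together.

## IV. Partial HMM realization

### A. Algorithm

The idea is to generate the output in blocks of length $m$, each drawn conditionally on the previous block. A window that lies within two blocks has the intended law, while a window that meets three blocks does not. The discrepancy depends only on shorter strings, so it can be compensated in advance.

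For an integer $N/2\le m\le N-1$, define
$$\theta_j=\min\Big\{1,\frac{2m-j+1}{m}\Big\},\qquad \Psi_P(w)=\frac1m\sum_{\substack{w=abc,\ |b|=m\\ a,c\text{ nonempty}}}\frac{P(ab)P(bc)}{P(b)} .$$

> **Algorithm 1: Block realization**
>
> **Input:** $P\in\mathcal S_N$ and $m$. **Output:** an HMM of order $md^m$, or "fail".
>
> 1. For $j=1,\dots,N$ and $w\in[d]^j$, set $\tilde P(w)=\theta_j^{-1}\big(P(w)-\Psi_{\tilde P}(w)\big)$. Fail if a value is not positive.
> 2. Extend $\tilde P$ to strings of length $2m$ as a Markov chain with memory $N-1$.
> 3. Use the states $(t,b)\in[m]\times[d]^m$, with $\pi(t,b)=\tilde P(b)/m$. State $(t,b)$ emits the letter $b_t$. If $t<m$, it moves to $(t+1,b)$. If $t=m$, it moves to $(1,b')$ with probability $\tilde P(bb')/\tilde P(b)$.

The number of arithmetic operations is polynomial in the size of the table.

**Theorem 2 (Correctness of Algorithm 1).** If Algorithm 1 does not fail, its output has table $P$. It succeeds on at least a fraction $\theta_N^D$ of $\mathcal S_N$. Hence
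$$v_N(md^m)\ge\Big(2-\frac{N-1}m\Big)^D .$$

In particular, order $Nd^{\lceil N/2\rceil}$ already gives positive volume. No nontrivial polynomial identity holds on $\mathcal R_N(k)$ beyond this order, so algebraic genericity arguments cannot detect the next result.

### B. Typical analysis of the minimal order

Our main theorem shows that Algorithm 1 is optimal on the exponential scale.

**Theorem 3 (Fraction of realizable tables).** Let $k=k(N)$ satisfy $\frac1N\log_dk\to\mu\in(0,1]$. Then
$$\lim_{N\to\infty}v_N(k)^{1/D}=\max\Big\{0,\ 2-\frac1\mu\Big\}.$$
Consequently, if $P$ is uniform on $\mathcal S_N$, then $\frac1N\log_d\kappa(P)\to1$ in probability.

To explain the obstruction, let $I$ be a window of $N$ consecutive times. Expressions such as $\mathbb P(y_I\mid e_t)$ denote probabilities evaluated at the realized values, so they are random variables.

**Definition 4 (Light and pinned windows).** The window $I$ is *light* if $\mathbb P(y_I)\le N^6d^{-N}$. It is *pinned at* $t\in I$ if $\mathbb P(y_I\mid e_t)>N^{-24}$.

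A step contains two states, so it can nearly determine about $2\log_dk$ letters. If two windows are pinned at different times, however, their overlap must pass through a single state. This forces gaps between pinned windows.

**Lemma 1 (Frequency of pinned windows).** Let $m\in[N/2,N]$ be an integer and let $k\le d^m/N^{80}$. In any HMM of order $k$, a given window is both light and pinned with probability at most $2-N/m+O(N^{-3})$.

The windows that are not pinned can be accounted for by sampling a small number of steps. Their contribution to the table therefore has a short description, although the HMM may have far more than $d^N$ parameters.

**Theorem 4 (Structure of HMM tables).** Let $N$ be sufficiently large and let $m\in[N/2,N]$ be an integer. There is a set $\mathcal N$ of nonnegative vectors on $[d]^N$, with $\log|\mathcal N|\le d^N/N^5$, that has the following property. For every $P\in\mathcal R_N(d^m/N^{80})$ there are $g\in\mathcal N$ and a vector $h$ such that
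$$\|P-g-h\|\le N^{-2},\qquad 0\le h\le N^6U,\qquad\|h\|\le2-N/m .$$

We have not optimized the powers of $N$. The theorem says that only a mass $2-N/m$ of the table can be chosen freely. The next lemma converts mass into volume. A scaling argument is not enough, because $g$ and $h$ need not satisfy the marginal constraints.

**Lemma 2 (From mass to volume).** For $0<\theta<\theta'<1$ there is $\eta>0$ such that the following holds for all large $N$ and every vector $g$. The set
$$\mathcal B=\{P\in\mathcal S_N:\ \|P-g-h\|\le\eta\text{ for some }0\le h\le N^6U\text{ with }\|h\|\le\theta\}$$
has volume at most $(\theta')^D\operatorname{vol}\mathcal S_N$.

### C. Hard cases of every exponent

Call a table $R$ *balanced* if its marginal on $N-1$ letters is uniform. Equivalently,
$$R(avb)=d^{1-N}X_v(a,b),\qquad a,b\in[d],\ v\in[d]^{N-2},$$
where each matrix $X_v$ is doubly stochastic. For $0\le s\le1$, put $R_s=(1-s)R+sU$.

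If every $X_v$ is a permutation matrix, then $R_s$ is the table of a noisy feedback shift register. The new letter is a permutation of the oldest stored letter, selected by the letters in between. With probability $s$ it is replaced by a uniform letter.

**Theorem 5 (Order at noise level $s$).** Fix $s\in[0,1)$ and let $N$ be sufficiently large.

1. Every balanced table $R$ satisfies $\kappa(R_s)\le dN\cdot d^{N/(1+s)}$.
2. Let the $X_v$ be independent, and either all uniform on the permutation matrices or all uniform on the doubly stochastic matrices. With probability at least $1-\exp(-d^N/N^5)$,
$$\kappa(R_s)\ge N^{-81}d^{N/(1+s)} .$$

**Remark 2.** For the binary shift register, the excess entropy bound is $\log_2\kappa\ge(N-1)(1-H_2(s/2))$, where $H_2$ is the binary entropy. Its exponent is strictly below $1/(1+s)$ for every $s>0$. At $s=1/2$, entropy gives about $2^{0.19N}$ and ranks give at most $O(2^{N/2})$. The true order is $2^{2N/3}$, up to polynomial factors.

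### D. Stability analysis

Let $\operatorname{err}(P,k)=\min_{P'\in\mathcal R_N(k)}\frac12\|P-P'\|$ be the least total variation error at order $k$.

**Theorem 6 (Approximate realization).** Let $\frac1N\log_dk\to\mu\in(0,1]$.

1. If $\mu<1$, there is $\epsilon>0$ such that, for large $N$, all but a fraction $e^{-\epsilon D}$ of $\mathcal S_N$ satisfies $\operatorname{err}(P,k)\ge\epsilon$.
2. For independent uniform permutation matrices $X_v$ and fixed $s\in[0,1)$, in probability,
$$\operatorname{err}(R_s,k)\longrightarrow\Big(1-\frac1d\Big)\Big(\min\Big\{1,\frac1\mu-1\Big\}-s\Big)_+ .$$

Thus, on a random shift register, $d^{N/2}$ states do asymptotically no better than one state.

## V. Conclusion

For a typical table, the minimal HMM order is the square of the minimal quasi-HMM order, up to a factor $d^{o(N)}$. The agreement between the two classes found in [1] thus depends on the table being generated by a small HMM.

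Two questions remain open. The first is whether the factor $d^{o(N)}$ is polynomial in $N$ on all of $\mathcal S_N$; Theorem 5 gives the HMM order to this precision for balanced tables. The second is how large a quasi-HMM must be if it is required to assign nonnegative values to strings of every length.

## Appendix A. Proofs

**(Proof of Theorem 1)**

Replace the letter $d$ by a wildcard $*$. For a word $w$ of length at most $N$ over $\{1,\dots,d-1,*\}$, let $p(w)$ be the probability of that pattern. Leading and trailing wildcards do not change $p$.

We build a weighted graph. Its left nodes are the words of length at most $\lfloor N/2\rfloor$ that do not begin with $*$. Its right nodes are those that do not end with $*$. Each family includes an empty word and has $d^{\lfloor N/2\rfloor}$ members. Add one more node $o$. The edges are as follows.

- There is a loop with label $*$ and weight 1 at $o$ and at each empty word.
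- There are edges $a\to aj$ between left nodes, and $jb\to b$ between right nodes, with label $j$ and weight 1.
- There is an edge from left $a$ to right $b$, with label $j$ and weight $p(ajb)$, whenever $|b|-|a|\in\{0,1\}$, $|ajb|\le N$, and $ajb$ neither begins nor ends with $*$.

Let $B^{(j)}$ be the weighted adjacency matrix of label $j$. Let $u$ be the indicator of $o$ and the left empty word, and let $v$ be the indicator of $o$ and the right empty word. Then $u^\top B^{(*)}=u^\top$ and $B^{(*)}v=v$. Each word $w$ of length $N$ labels exactly one path from the support of $u$ to that of $v$, and this path has weight $p(w)$.

Set $A^{(j)}=B^{(j)}$ for $j<d$, and $A^{(d)}=B^{(*)}-\sum_{j<d}B^{(j)}$. By multilinearity, these matrices realize $P$.

Finally, the tables realized at order $k$ lie in a polynomial image of $\mathbb R^{dk^2+2k}$. They have measure zero unless $dk^2+2k\ge D$. ∎

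**(Proof of Theorem 2)**

For a table $P^*$ with positive $(N-1)$-marginal, let $\Phi(P^*)$ be the table of the HMM that Steps 2 and 3 build from $P^*$. A window of length $j\le N$ lies within two consecutive blocks for $m\theta_j$ of the $m$ phases, and it then has law $P^*$. Each other phase corresponds to one factorization $w=abc$ in the definition of $\Psi$, with $a$ and $c$ independent given the block $b$. Hence
$$\Phi(P^*)(w)=\theta_{|w|}P^*(w)+\Psi_{P^*}(w).\tag{1}$$

Suppose Step 1 does not fail. Assume inductively that its values on lengths below $j$ are the marginals of a positive table $P^*$. By (1), $\Phi(P^*)$ agrees with $P$ on these lengths. On length $j$ we have
$$\tilde P=P^*+\theta_j^{-1}\big(P-\Phi(P^*)\big).$$
The last term vanishes when the first or the last letter is summed out. So $\tilde P$ is a positive table of length $j$ with the required marginals, and its Markov extension continues the induction. At the end, $\Phi(\tilde P)=P$.

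Conversely, if $P=\Phi(P^*)$ with $P^*$ positive, then Step 1 returns $P^*$. Thus $\Phi$ is injective on positive tables, and the algorithm succeeds on their image.

Marginalization maps $\mathcal S_j$ onto $\mathcal S_{j-1}$. We can therefore choose lists $\zeta_j$ of probabilities of length $j$ strings such that $(\zeta_1,\dots,\zeta_j)$ are affine coordinates on $\mathcal S_j$. By (1), $\zeta_j\circ\Phi$ equals $\theta_j\zeta_j$ plus a smooth function of $\zeta_1,\dots,\zeta_{j-1}$. The Jacobian matrix is triangular, with determinant at least $\theta_N^D$. The change of variables formula gives the bound. ∎

**(Proof of Lemma 1)**

Put $K=M=N^6$ and $\tau=N^{-24}$. Call the window $I=[i,i+N)$ *regular* if, for all $i\le a\le r\le b\le i+N$,

- (R1) $\pi(x_r)\ge1/(Mk)$;
- (R2) $\mathbb P(y_I)\ge d^{-(N-b+a)}\,\mathbb P(y_{[a,b)})/M$;
- (R3) $\mathbb P(y_{[r,b)}\mid x_r)\ge\mathbb P(y_{[r,b)}\mid x_a)/M$;
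- (R4) $\mathbb P(y_{[a,r)}\mid x_r)\ge\mathbb P(y_{[a,r)}\mid x_b)/M$.

If $Z$ has law $p$ and $p'$ is any other law, then $p(Z)<p'(Z)/M$ with probability at most $1/M$. This applies directly to (R1). It applies to (R2) after conditioning on $y_{[a,b)}$. By the Markov property, it applies to (R3) after conditioning on $(x_a,x_r)$, and to (R4) after conditioning on $(x_r,x_b)$. So a window is irregular with probability at most $4(N+1)^3/M=O(N^{-3})$.

In a light regular window, (R1) and (R2) give
$$\mathbb P(y_{[a,b)}\mid x_r)\le Mk\,\mathbb P(y_{[a,b)})\le M^2Kk\,d^{-(b-a)}.$$
Since $M^4Kk/\tau^2=N^{78}k\le d^m$, it follows that
$$\mathbb P(y_{[a,b)}\mid x_r)>\tau^2/M^2\quad\Longrightarrow\quad b-a\le m-1.\tag{2}$$

Mark the integer $i$ if $[i,i+N)$ is light, regular and pinned, and let $t(i)$ be the first time at which it is pinned.

First, let $i$ be marked and $t=t(i)$. We have
$$\tau<\mathbb P(y_{[i,i+N)}\mid e_t)=\mathbb P(y_{[i,t)}\mid x_t)\,\mathbb P(y_{[t+1,i+N)}\mid x_{t+1}).\tag{3}$$
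Both factors exceed $\tau$. Applying (2) to each gives $t-m+1\le i\le t+m-N$. So at most $2m-N$ marked integers have the same value of $t(i)$.

Second, let $i,i'$ be marked with $t=t(i)<t'=t(i')$. We claim that $|i-i'|\ge N-m+1$. We may assume that the two windows overlap, in an interval $[a,b)$. Then $a\le t'$ and $b\ge t+1$. Hence $r=\max\{a,t+1\}$ satisfies
$$a\le r\le b,\qquad t+1\le r\le t' .$$
By (3) and marginalization,
$$\mathbb P(y_{[r,b)}\mid x_{t+1})>\tau,\qquad\mathbb P(y_{[a,r)}\mid x_{t'})>\tau .$$
Apply (R3) in the window of $i$ to the triple $(t+1,r,b)$, and (R4) in the window of $i'$ to the triple $(a,r,t')$. This gives
$$\mathbb P(y_{[a,b)}\mid x_r)=\mathbb P(y_{[a,r)}\mid x_r)\,\mathbb P(y_{[r,b)}\mid x_r)>\tau^2/M^2 .$$
By (2), $N-|i-i'|=b-a\le m-1$, as claimed.

Finally, list the marked integers of $[1,L]$ in increasing order, and cut the list wherever $t(i)$ changes. If there are $Y$ marked integers in $n$ groups, the two facts above give
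$$Y\le n(2m-N),\qquad L-Y\ge(n-1)(N-m).$$
Eliminating $n$ yields $Y\le(2-N/m)(L+N)$. Take expectations and let $L\to\infty$. By stationarity, each integer is marked with probability at most $2-N/m$. Adding the probability of irregularity completes the proof. ∎

**(Proof of Theorem 4)**

Put $\theta=2-N/m$, $S=d^N/N^{23}$ and $\tau=N^{-24}$. Adding unused states, we may assume that $k=\lfloor d^m/N^{80}\rfloor$.

*Sampling the steps.* Let $\nu(x)=(\lfloor k\pi(x)\rfloor+1)/k$. Then $\nu(x)\ge\max\{\pi(x),1/k\}$ and $\sum_x\nu(x)\le2$. For $t\in[N]$ and $e=(x,j,x')$, let $\xi_t(e)$ be independent Poisson variables with means
$$\lambda_1(e)=S\pi(x)q(e),\qquad\lambda_t(e)=S\nu(x)q(e)\quad(t\ge2).$$
For a path $\gamma=(e_1,\dots,e_N)$ and a string $w$, define
$$\omega_\xi(\gamma)=\frac{\prod_{t=1}^N\xi_t(e_t)}{S^N\prod_{t=2}^N\nu(x_t)},\qquad Z_\xi(w)=\sum_{\gamma\text{ emits }w}\omega_\xi(\gamma).$$
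Then $\mathbb E\,\omega_\xi(\gamma)=\mathbb P(\gamma)$, so $\mathbb EZ_\xi=P$.

Let $G_\xi(w)=Z_\xi(w)$ if $Z_\xi(w)\le N^9d^{-N}$ and $\|\xi\|\le4NS$, and let $G_\xi(w)=0$ otherwise. Put $\bar G=\mathbb EG_\xi$, so that $0\le\bar G\le P$.

*The mass lost by truncation.* Let $\xi+\gamma$ be obtained from $\xi$ by adding 1 to each $\xi_t(e_t)$. A Poisson variable $n$ of mean $\lambda$ satisfies $\mathbb E[nF(n)]=\lambda\,\mathbb EF(n+1)$. Therefore
$$P(w)-\bar G(w)=\sum_{\gamma\text{ emits }w}\mathbb P(\gamma)\,\Pr\big(Z_{\xi+\gamma}(w)>N^9d^{-N}\ \text{ or }\ \|\xi\|+N>4NS\big).\tag{4}$$

Fix a path $\gamma$ of positive probability that emits $w$ and whose window is light and not pinned. Expanding the product in $\omega_{\xi+\gamma}$ gives
$$\mathbb EZ_{\xi+\gamma}(w)=\sum_{T\subseteq[N]}\frac{\mathbb P\big(w,(e_t)_{t\in T}\big)}{\prod_{t\in T}\lambda_t(e_t)} .$$
The numerator is the probability of emitting $w$ and agreeing with $\gamma$ at the times in $T$. We bound the terms according to the size of $T$.

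- The empty set contributes $P(w)\le N^6d^{-N}$.
- Since $\lambda_t(e_t)\ge S\,\mathbb P(e_t)$, a singleton contributes at most $\mathbb P(w\mid e_t)/S\le\tau/S$. The singletons together contribute at most $d^{-N}$.
- For $T=\{t_1<\dots<t_r\}$ with $r\ge2$, the numerator is at most $\mathbb P(e_{t_1})\prod_{i\ge2}q(e_{t_i})$. Since $\lambda_t(e)\ge Sq(e)/k$ for $t\ge2$, the term is at most $S^{-1}(k/S)^{r-1}$. As $Nk\le S$, these terms sum to at most $N^2k/S^2\le d^{-N}$.

By Markov's inequality, the first event in (4) has probability $O(N^{-3})$ for such a path. The variable $\|\xi\|$ is Poisson with mean at most $2NS$, so the second event has probability $O(1/S)$ by Chebyshev's inequality.

Let $h_0$ be the restriction of $P-\bar G$ to the strings with $P(w)\le N^6d^{-N}$. Sum (4) over these strings, and use Lemma 1 for the pinned paths. We obtain
$$0\le h_0\le N^6U,\qquad\|h_0\|\le\theta+O(N^{-3}).$$
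Scaling $h_0$ down if necessary gives a vector $h$ with $\|h\|\le\theta$ and $\|h-h_0\|=O(N^{-3})$.

*Describing $\bar G$.* The vector $G_\xi$ depends on the HMM only through $\nu$ and $\xi$. Over all HMMs of order $k$, it therefore takes at most
$$(k+1)^k(Ndk^2+1)^{4NS}=\exp(O(N^2S))$$
values. Also $\operatorname{Var}G_\xi(w)\le N^9d^{-N}\bar G(w)$. By the Cauchy–Schwarz inequality, the average of $N^{15}$ independent copies of $G_\xi$ has expected distance from $\bar G$ at most
$$\sum_w\big(N^{-6}d^{-N}\bar G(w)\big)^{1/2}\le N^{-3}.$$
So some such average $g_1$ satisfies $\|g_1-\bar G\|\le N^{-3}$. The number of possible averages is at most $\exp(O(N^{17}S))=\exp(O(d^N/N^6))$.

*Describing the remainder.* The vector $P-\bar G-h_0$ is nonnegative, has mass at most 1, and has at most $d^N/N^6$ nonzero entries. Round these entries down to multiples of $d^{-N}$ to obtain $g_2$. The total error is at most $N^{-6}$. The number of possible vectors $g_2$ is at most
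$$\sum_{r\le d^N/N^6}\binom{d^N}{r}^2=\exp\big(O(d^N\log N/N^6)\big).$$

Let $\mathcal N$ be the set of all possible sums $g=g_1+g_2$. For large $N$, we have $\log|\mathcal N|\le d^N/N^5$ and $\|P-g-h\|\le N^{-2}$. ∎

**(Proof of Lemma 2)**

We slice $\mathcal S_N$ along a subspace of small codimension that has a large symmetry group. Fix a large integer $J$ with $\alpha:=\theta+12/J<1$, and put $\eta=J^{-3}$. Take the set of markers $C\subseteq[d]^\ell$ from Lemma 5, with density $p\ge1/(J+2)$.

*The subspace.* Fix a position $r$ with $1\le r\le N-J-\ell$. Let $\mathcal C$ be the set of strings of length $N-J-1$ in which a marker starts at position $r$. We call these strings *cores*. Define
$$A_j=[d]^j\times\mathcal C\times[d]^{J+1-j}\quad(1\le j\le J),\qquad B_j=[d]^j\times\mathcal C\times[d]^{J-j}\quad(0\le j\le J).$$
Markers start more than $J$ apart. So the sets $A_j\subseteq[d]^N$ are disjoint, as are the sets $B_j\subseteq[d]^{N-1}$. Each $A_j$ has $U(A_j)=p$. Deleting the last letter maps $A_j$ to $B_j$, and deleting the first letter maps $A_j$ to $B_{j-1}$.

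Let $V$ be the space of real vectors supported on $A=\bigcup_jA_j$ whose two $(N-1)$-marginals agree. For $z\in V$, the constraints on $B_0$ give $z(A_1)=0$. The constraints on $B_j$ give $z(A_{j+1})=z(A_j)$ for $1\le j<J$. So $z$ sums to zero, and $V$ is parallel to the affine hull of $\mathcal S_N$. Since $\dim V\ge|A|-d^{N-1}$, its codimension $c=D-\dim V$ satisfies
$$c\le(1-Jp)d^N\le4D/J .$$

*The volume of a slice.* For $f\ge0$, define
$$W(f)=\big(\operatorname{vol}_V\{z\in V:f+z\ge0\}\big)^{1/\dim V}.$$
This function is nondecreasing and homogeneous of degree one, and it depends only on the restriction of $f$ to $A$. It is concave by Lemma 3.

The group $\mathbb Z_d^J\times\operatorname{Sym}(\mathcal C)\times\mathbb Z_d^J$ acts on every $A_j$ and $B_j$. An element permutes the cores, and adds a constant modulo $d$ to each remaining letter. This constant depends only on the position of the letter relative to the core. The action commutes with both deletions, so it preserves $V$ and $W$. It is also transitive on each $A_j$. Averaging $f$ over the group therefore makes it constant on each $A_j$ without decreasing $W$. Hence
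$$f(A_j)\le\alpha p\ \text{ for all }j\quad\Longrightarrow\quad W(f)\le\alpha W(U).\tag{5}$$

For any vector $g'$, consider the polytope
$$\mathcal B(g',r)=\{P\in\mathcal S_N:\ P\ge g',\ (P-g')(A_j)\le\alpha p\text{ for all }j\}.$$
By (5), each of its slices parallel to $V$ has volume at most $\alpha^{D-c}\operatorname{vol}_V(\mathcal S_N\cap(U+V))$. Its projection along $V$ is contained in that of $\mathcal S_N$. Fubini's theorem and Lemma 4 give
$$\operatorname{vol}\mathcal B(g',r)\le\alpha^{D-c}\binom Dc\operatorname{vol}\mathcal S_N.\tag{6}$$

*Choosing the position.* Consider the positions $r_i=1+(i-1)(\ell+J)$ for $1\le i\le n$, where $n=\lfloor(N-J-1)/(\ell+J)\rfloor$. The corresponding sets $A^{(i)}_j$ depend on disjoint coordinates for different $i$.

Let $0\le h\le N^6U$ and $\|h\|\le\theta$. We claim that, for large $N$, some $i$ satisfies
$$h(A_j^{(i)})\le\theta p+2J^{-2}\quad\text{for all }j.\tag{7}$$
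Otherwise, choose a violating set for each $i$, and let $\phi$ be the average of their indicators. Then $\sum_wh(w)\phi(w)>\theta p+2J^{-2}$. Under $U$, the indicators are independent with mean $p$. By Lemma 6,
$$\sum_wh(w)\phi(w)\le\theta(p+J^{-2})+N^6e^{-2n/J^4}.$$
This is a contradiction for large $N$, because $n$ grows linearly in $N$.

*Covering $\mathcal B$.* Let $P=g+h+\Delta\in\mathcal B$ with $\|\Delta\|\le J^{-3}$, and choose $i$ as in (7). Let $\Delta_-$ be the negative part of $\Delta$, and define, entrywise,
$$u=\lfloor J^2d^N\Delta_-\rfloor,\qquad g'=g-J^{-2}d^{-N}(u+1).$$
Then $h\le P-g'\le h+\Delta_++J^{-2}U$. It follows that
$$(P-g')(A_j^{(i)})\le\theta p+4J^{-2}\le\alpha p,$$
so $P\in\mathcal B(g',r_i)$.

The nonnegative integer vector $u$ has $\|u\|\le d^N/J$, so it takes at most $(e(J+1))^{d^N/J}$ values. Sum (6) over $u$ and $i$, and use $d^N\le2D$. We obtain
$$\Big(\frac{\operatorname{vol}\mathcal B}{\operatorname{vol}\mathcal S_N}\Big)^{1/D}\le N^{1/D}\,(e(J+1))^{2/J}\,(eJ/4)^{4/J}\,(\theta+12/J)^{1-4/J}.$$
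The right side is below $\theta'$ when first $J$ and then $N$ are large enough. ∎

**(Proof of Theorem 3)**

Let $\theta^*=\max\{0,2-1/\mu\}$. For the lower bound we may assume $\mu>1/2$. Take the largest $m\le N-1$ with $md^m\le k$. Then $m/N\to\mu$, and Theorem 2 gives $\liminf v_N(k)^{1/D}\ge\theta^*$.

For the upper bound we may assume $\mu<1$. Choose $\theta^*<\theta<\theta'<1$, and take $\eta$ from Lemma 2. Put
$$m=\max\big\{\lceil N/2\rceil,\ \lceil\log_d(N^{80}k)\rceil\big\}.\tag{8}$$
Then $2-N/m\to\theta^*$. By Theorem 4, for large $N$, every table within distance $\eta/2$ of $\mathcal R_N(k)$ lies in the set $\mathcal B$ of Lemma 2 for some $g\in\mathcal N$. Hence
$$\frac{\operatorname{vol}\{P:\operatorname{err}(P,k)\le\eta/4\}}{\operatorname{vol}\mathcal S_N}\le e^{d^N/N^5}(\theta')^D.\tag{9}$$
Thus $\limsup v_N(k)^{1/D}\le\theta'$, and $\theta'$ can be taken arbitrarily close to $\theta^*$.

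The last assertion follows because $v_N(d^{\mu N})\to0$ for every $\mu<1$, while $\kappa(P)\le d^{N-1}$ always holds. ∎

**(Proof of Theorem 5)**

For part 1, take $m=\lceil(N-1)/(1+s)\rceil$. Then $N/2\le m\le N-1$ and $\theta_N\ge1-s$. So $P^*=U+\frac{1-s}{\theta_N}(R-U)$ is a balanced table. Every summand in $\Psi_{P^*}(w)$ for $|w|=N$ equals $d^{-N}$, and (1) gives
$$\Phi(P^*)=\theta_NP^*+(1-\theta_N)U=R_s .$$
Hence $\kappa(R_s)\le md^m\le dN\cdot d^{N/(1+s)}$.

For part 2, let $X$ have the common law of the $X_v$. Every entry of $d^NR_s$ has the law of $Y=s+(1-s)dX(1,1)$. The function $\psi(t)=\mathbb E(t-Y)_+$ is convex, nondecreasing and 1-Lipschitz.

Fix an integer $m\in[N/2,N]$, and take $\mathcal N$ from Theorem 4. For $g\in\mathcal N$, put
$$F_g=\sum_w\big(g(w)-R_s(w)\big)_+ .$$
Jensen's inequality gives $\mathbb EF_g\ge\psi(\|g\|)$. Grouped by the middle string $v$, $F_g$ is a sum of $d^{N-2}$ independent terms, each confined to an interval of length $d^{3-N}$. By Lemma 6,
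$$\Pr\big(F_g<\psi(\|g\|)-N^{-2}\big)\le\exp(-2d^{N-4}/N^4).$$
With probability at least $1-\exp(-d^N/N^5)$, this happens for no $g\in\mathcal N$.

On that event, let $P'\in\mathcal R_N(d^m/N^{80})$, with $g,h$ as in Theorem 4. Then $\|g\|\ge N/m-1-N^{-2}$. Since $h\ge0$,
$$\tfrac12\|P'-R_s\|=\sum_w\big(P'(w)-R_s(w)\big)_+\ge F_g-N^{-2}\ge\psi(N/m-1)-3N^{-2}.\tag{10}$$

For both laws of $X$, there is $c_1>0$ such that $\Pr(X(1,1)\le t)\ge c_1t$ for $t\in[0,1]$. For permutation matrices, the entry vanishes with probability $1-1/d$. For doubly stochastic matrices, $X(1,1)=0$ is a facet of the polytope, and the pyramid over this facet with apex at the identity gives the bound. Therefore $\psi(s+t)\ge c_1t^2/(4d)$ for $t\in[0,1]$.

Choose a positive integer $c_2$ with $c_1c_2^2>12d$, and take $m=\lfloor N/(1+s)\rfloor-c_2$. For large $N$, we have $m\ge N/2$ and $N/m-1\ge s+c_2/N$. The right side of (10) is then positive, so
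$$\kappa(R_s)>d^m/N^{80}\ge N^{-81}d^{N/(1+s)}.\qquad∎$$

**(Proof of Theorem 6)**

Part 1 follows from (9).

For part 2, permutation matrices give $\psi(t)=(1-1/d)(t-s)_+$ for $t\le1$. If $\mu<1$, the lower bound follows from (10), with $m$ chosen as in (8). If $\mu=1$, the lower bound is zero.

For the upper bound, note that $\frac12\|R_{s'}-R_s\|=(1-1/d)(s'-s)$ for $s\le s'\le1$. If $\mu\le1/2$, use $R_1=U$, which has order 1. If $\mu>1/2$, take any $s'<1$ greater than $\max\{s,1/\mu-1\}$. By Theorem 5, $R_{s'}\in\mathcal R_N(k)$ for large $N$. Letting $s'$ decrease to that maximum gives the stated limit. ∎

## Appendix B. Auxiliary lemmas

**(Volume inequalities)**

**Lemma 3 (Brunn–Minkowski inequality).** For nonempty compact convex sets $K,L\subset\mathbb R^n$,
$$\operatorname{vol}(K+L)^{1/n}\ge\operatorname{vol}(K)^{1/n}+\operatorname{vol}(L)^{1/n}.$$

**Lemma 4 (Rogers–Shephard inequality [12]).** Let $K\subset\mathbb R^D$ be a convex body, let $x\in K$, and let $V$ be a subspace of codimension $c$. Then
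$$\operatorname{vol}_{D-c}\big(K\cap(x+V)\big)\,\operatorname{vol}_c\big(\operatorname{proj}_{V^\perp}K\big)\le\binom Dc\operatorname{vol}_D(K).$$

**(Markers and concentration)**

**Lemma 5 (Rokhlin's lemma, finite form).** For every $J$ there are $\ell$ and a set $C\subseteq[d]^\ell$ of *markers*, with density $|C|d^{-\ell}\ge1/(J+2)$, such that any two occurrences of markers in any string start more than $J$ positions apart.

*Proof.* Let $\sigma$ be the shift on $[d]^{\mathbb Z}$ with the uniform product measure. Rokhlin's lemma [13] gives a measurable set $F$ such that $F,\sigma F,\dots,\sigma^JF$ are disjoint and their union has measure arbitrarily close to 1. In particular, $F$ can be taken to have measure greater than $1/(J+2)$.

Approximate $F$ to within measure $\epsilon$ by a set $F'$ that depends on finitely many coordinates. The set $F''=F'\setminus\bigcup_{i=1}^J\sigma^iF'$ also depends on finitely many coordinates, and it is disjoint from its first $J$ shifts. Its measure falls short of that of $F$ by at most $(J+1)\epsilon$. For small $\epsilon$, let $C$ be the set of words that defines $F''$. ∎

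**Lemma 6 (Hoeffding's inequality).** Let $Z$ be a sum of $n$ independent variables, each confined to an interval of length $r$. For $t>0$, each of the events $Z-\mathbb EZ\ge t$ and $Z-\mathbb EZ\le-t$ has probability at most $\exp(-2t^2/(nr^2))$.
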